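# The Exact Price of a Harmless Experiment in Best Arm Identification with Subpopulation Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In best arm identification with fairness constraints on subpopulations (BAICS), the selected arm must not harm any protected subpopulation. We ask whether the experiment that selects it can meet the same standard. On some instances, every asymptotically optimal BAICS algorithm leaves a protected subpopulation with a loss of order $\ln(1/\delta)$, where $\delta$ is the risk level. We determine the optimal asymptotic sample complexity when an arm may be recommended only if every protected subpopulation has received a nonnegative total reward. With $K$ Gaussian arms, the worst-case price of this requirement is exactly a factor $(1+\sqrt K)/2$, whatever the gaps. We also find the exact price in every one-parameter exponential family. It is smallest for Gaussian rewards and equals $(K-1)/\ln K$ for rare adverse events. Our algorithm needs no known safe arm, and its expected peak deficit stays bounded as $\delta\to0$.

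## 1. Introduction

A decision maker who must deploy one policy to a whole population often chooses it through a sequential experiment. Wu, Zheng and Zhu (2023) introduced the BAICS problem for the case where the chosen policy must also have nonnegative expected reward on each protected subpopulation. They showed that the optimal sample complexity is asymptotically $T^*(\mu)\ln(1/\delta)$. Zhu, Wu and Zheng (2026) extended the theory to exponential families and more general constraints. In both papers the constraints apply only to the final recommendation.

In this work we consider the participants of the experiment. An efficient way to reject an unfair arm is to give it repeatedly to the subpopulation it hurts most. The group that the constraint protects can therefore bear the cost of enforcing it. We call an experiment *harmless* if, whenever it recommends an arm, every protected subpopulation has received a nonnegative total reward. How many more samples does a harmless experiment need?

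One might expect the answer to be unbounded, since the only arm that can make up for a loss may have an arbitrarily small benefit. However, an arm with a small benefit is also expensive to certify as fair, and that certification repays part of the loss. We work out this balance exactly.

Our contributions are as follows.

- We identify the characteristic time $T^{\rm h}(\mu)$ of harmless experiments, with a lower bound (Theorem 1) and a matching algorithm (Theorem 3).
- We compute the worst-case ratio $T^{\rm h}/T^*$ in every one-parameter exponential family (Theorem 2). This is the main result. The ratio is $(1+\sqrt K)/2$ for Gaussian rewards, $(K-1)/\ln K$ for Poisson counts of adverse events, and infinite for exponential waiting times.
- For Gaussian rewards, we show that a temporary deficit is unavoidable, and that our algorithm attains its optimal worst-case leading term (Theorem 4).

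Our tools build on Garivier and Kaufmann (2016) and Russac et al. (2021). Restricting the sampling weights in their lower bound is a known idea. Carlsson et al. (2024) do so for known linear constraints, and Das and Basu (2026) treat unknown constraints with separate cost feedback. Russo and Vannella (2024) and Gan et al. (2026) prescribe minimum sampling rates and bound the price in terms of those rates. Conservative and safe exploration (Wu et al. 2016, Wang et al. 2022) start from an action known to be safe. Qin and Russo (2024) trade experiment length against regret, and Nouli et al. (2026) maximize the identification probability under a constraint on realized regret relative to a baseline. Our first stage and Theorem 4 adapt the equal division of a loss budget among arms, and the change-of-measure bound on ruin, of Riou et al. (2022). To our knowledge, the price of harmlessness in BAICS has not been studied.

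## 2. Setting and Formulation

There are $K\ge2$ arms and $L$ subpopulations, of which the first $M\ge1$ are protected. A pair $(k,l)$ is a *cell*, and $J=KL$. In each round the algorithm chooses a cell, possibly at random, and observes an independent reward from $P_{\mu_{k,l}}$.

The family $(P_x)_{x\in\mathcal I}$ is a regular one-parameter exponential family indexed by its mean:
$$\frac{dP_x}{dP_0}(y)=\exp\big(\eta_xy-\psi(\eta_x)\big).$$
Here $\mathcal I$ is an open interval containing the fairness threshold $0$. Write $d(x,y)=\mathrm{KL}(P_x,P_y)$ and $d_0(x)=d(x,0)$. The Gaussian case is $P_x=\mathcal N(x,1)$, where $d_0(x)=x^2/2$.

Arm $k$ has quality $\sum_lq_l\mu_{k,l}$, for known positive weights $q_l$ summing to one. It is *feasible* if $\mu_{k,l}\ge0$ for all $l\in[M]$. Let $k^*(\mu)$ be the feasible arm of highest quality, with $k^*(\mu)=0$ if no arm is feasible. The class $\mathcal S$ consists of the instances with no feasible arm, and those whose best feasible arm is unique and satisfies its constraints strictly. It is open and dense, and $k^*$ is locally constant on it.

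An algorithm with stopping time $\tau_\delta$ and recommendation $\hat k$ is *$\delta$-PAC* if, for every $\mu\in\mathcal S$, it stops almost surely and $\mathbb P_\mu(\hat k\ne k^*(\mu))\le\delta$. We take $\delta<1/2$ and write $\ell=\ln(1/\delta)$. Let $N(t)$ be the matrix of sample counts after $t$ rounds. The *balance* $B_l(t)$ is the total reward that subpopulation $l$ has received.

**Definition.** A $\delta$-PAC algorithm is *harmless* if, almost surely under every $\mu\in\mathcal S$,
$$\hat k\neq0\quad\Longrightarrow\quad B_l(\tau_\delta)\ge0\ \text{ for all }l\in[M].$$

Thus, if a feasible arm exists, all protected balances end nonnegative with probability at least $1-\delta$. The answer $\hat k=0$ is exempt because there may then be no arm that can repay a loss.

Let $\mathrm{Alt}(\mu)=\{\lambda\in\mathcal S:k^*(\lambda)\ne k^*(\mu)\}$. For an allocation $n\in[0,\infty)^{K\times L}$ with total $|n|$, define
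$$F_\mu(n)=\inf_{\lambda\in\mathrm{Alt}(\mu)}\sum_{k,l}n_{k,l}\,d(\mu_{k,l},\lambda_{k,l}).$$
This function is nondecreasing, positively homogeneous, superadditive and upper semicontinuous. It is positive when all entries of $n$ are positive.

Call $n$ *informative* if $F_\mu(n)\ge1$. Call it *balanced* if $\sum_kn_{k,l}\mu_{k,l}\ge0$ for all $l\in[M]$. When $k^*(\mu)=0$, every allocation counts as balanced. Set
$$T^*(\mu)=\min\{|n|:n\text{ informative}\},\qquad T^{\rm h}(\mu)=\min\{|n|:n\text{ informative and balanced}\}.$$
By homogeneity, $T^*$ is the usual BAICS characteristic time. Adding enough samples of the best feasible arm balances any allocation, so $T^{\rm h}$ is finite.

## 3. Lower Bounds and the Price of Harmlessness

We first show that $T^{\rm h}$ bounds the sample complexity from below, and then compare it with $T^*$.

### 3.1 Sample complexity of harmless algorithms

Lemma 1 of Kaufmann et al. (2016) states that, for an almost surely finite stopping time $\tau$ and an event $E$ determined by time $\tau$,
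$$\sum_{k,l}\mathbb E_\mu[N_{k,l}(\tau)]\,d(\mu_{k,l},\lambda_{k,l})\ge \mathrm{kl}\big(\mathbb P_\mu(E),\mathbb P_\lambda(E)\big),$$
where $\mathrm{kl}$ is the Bernoulli divergence. Hence, for a $\delta$-PAC algorithm with $\mathbb E_\mu[\tau_\delta]<\infty$,
$$\mathbb E_\mu[N(\tau_\delta)]/\mathrm{kl}(\delta,1-\delta)\quad\text{is informative.}\tag{1}$$

**Theorem 1.** *Let $\mu\in\mathcal S$.*

*(a) For any family of harmless algorithms and any $T<T^{\rm h}(\mu)$, we have $\mathbb P_\mu(\tau_\delta\le T\ell)\to0$ as $\delta\to0$. In particular, $\liminf_{\delta\to0}\mathbb E_\mu[\tau_\delta]/\ell\ge T^{\rm h}(\mu)$.*

*(b) Any $\delta$-PAC algorithm with $\mathbb E_\mu[B_l(\tau_\delta)]\ge0$ for all $l\in[M]$ satisfies $\mathbb E_\mu[\tau_\delta]\ge T^{\rm h}(\mu)\,\mathrm{kl}(\delta,1-\delta)$.*

*Proof.* For (b) we may assume $\mathbb E_\mu[\tau_\delta]<\infty$. Wald's identity then shows that the allocation in (1) is balanced.

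For (a), no point of the compact set $\{|n|\le T\}$ is both informative and balanced. Passing to a finite subcover gives a finite set $\Lambda\subset\mathrm{Alt}(\mu)$ and $\varepsilon>0$ such that each of its points satisfies one of
$$\sum_{k,l}n_{k,l}d(\mu_{k,l},\lambda_{k,l})<1-2\varepsilon\ \text{ for some }\lambda\in\Lambda,\qquad \sum_kn_{k,l}\mu_{k,l}<-2\varepsilon\ \text{ for some }l\in[M].$$
The second alternative is used only when $k^*(\mu)\ne0$.

Let $\mathcal L_\lambda(t)$ be the log-likelihood ratio of $\mu$ to $\lambda$. Apply the strong law to the reward sequence of each cell. With probability tending to one, for all $t\le T\ell$, $\lambda\in\Lambda$ and $l\in[M]$,
$$\Big|\mathcal L_\lambda(t)-\sum_{k,l'}N_{k,l'}(t)d(\mu_{k,l'},\lambda_{k,l'})\Big|\le\varepsilon\ell,\qquad\Big|B_l(t)-\sum_kN_{k,l}(t)\mu_{k,l}\Big|\le\varepsilon\ell.$$
Suppose that these bounds hold, $\tau_\delta\le T\ell$ and $\hat k=k^*(\mu)$. Harmlessness excludes the second alternative for $n=N(\tau_\delta)/\ell$. So $\mathcal L_\lambda(\tau_\delta)\le(1-\varepsilon)\ell$ for some $\lambda\in\Lambda$. For each such $\lambda$, a change of measure gives
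$$\mathbb P_\mu\big(\hat k=k^*(\mu),\ \mathcal L_\lambda(\tau_\delta)\le(1-\varepsilon)\ell\big)\le e^{(1-\varepsilon)\ell}\,\mathbb P_\lambda(\hat k=k^*(\mu))\le\delta^\varepsilon.$$
Therefore $\mathbb P_\mu(\tau_\delta\le T\ell)\le\delta+|\Lambda|\delta^\varepsilon+o(1)$. ∎

### 3.2 The tradeoff between speed and harm

We begin with an example in which speed forces harm.

**Example 1.** Let $L=2$, $M=1$ and $q=(\frac12,\frac12)$. Arm 1 has means $(b,0)$ and every other arm has means $(-a,b)$, where $a,b>0$. An allocation is informative exactly when
$$n_{1,1}\ge1/d_0(b),\qquad n_{k,1}\ge1/d_0(-a)\quad(k\ge2).\tag{2}$$
Indeed, moving any one entry of the first column just across zero changes the answer, and every alternative changes the feasibility of some arm. Balance requires $b\,n_{1,1}\ge a\sum_{k\ge2}n_{k,1}$. Thus
$$T^*=\frac1{d_0(b)}+\frac{K-1}{d_0(-a)},\qquad T^{\rm h}\ge\frac{(K-1)(1+a/b)}{d_0(-a)}.\tag{3}$$

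Take Gaussian rewards and $a=(\sqrt K-1)b$. If a family of $\delta$-PAC algorithms has $\mathbb E[\tau_\delta]/\ell\to T^*$, then (1) forces $\mathbb E[N(\tau_\delta)]/\ell$ to converge to the smallest allocation satisfying (2). By Wald's identity,
$$\frac{\mathbb E[B_1(\tau_\delta)]}{\ell}\longrightarrow\frac2b-\frac{2(K-1)}a=-\frac{2\sqrt K}{b}.$$
So every asymptotically optimal BAICS algorithm harms the protected subpopulation on this instance.

The next theorem shows that Example 1 is the worst case. Define
$$\Pi_K=\sup_{a,b>0:\ -a,\,b\in\mathcal I}\ \frac{(K-1)(1+a/b)}{K-1+d_0(-a)/d_0(b)}.\tag{4}$$

**Theorem 2.** *For all $L,M,q$ and $\mu\in\mathcal S$,*
$$T^{\rm h}(\mu)\le\Pi_K\,T^*(\mu),$$
*and $\Pi_K$ is the smallest constant with this property. Moreover:*

*(a) For Gaussian rewards, $\Pi_K=(1+\sqrt K)/2$. This is the supremum of $T^{\rm h}/T^*$ for each fixed $L\ge2$, $M$ and $q$.*

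*(b) In every family, $\Pi_K\ge(1+\sqrt K)/2$.*

*(c) Let the reward be $\theta-Y$, where $Y$ is an adverse outcome and $\theta>0$ is its acceptable mean. If $Y$ is Poisson, then $\Pi_K=(K-1)/\ln K$. If $Y$ is Bernoulli, then $\Pi_K\le(K-1)/\ln K$, with equality in the limit $\theta\to0$. If $Y$ is exponential, then $\Pi_K=\infty$.*

**Remark 1.** The proof works one subpopulation at a time. It yields a balanced design in which no subpopulation's sample size grows by more than the factor $\Pi_K$.

**Remark 2.** The bound relies on the need to certify feasibility. In ordinary best arm identification with Gaussian means $b$ and $-1$, the characteristic time is $8/(1+b)^2$. A balanced informative allocation needs $n_2\ge2/(1+b)^2$ and $n_1\ge n_2/b$. The ratio is then at least $1/(4b)$, which is unbounded even with two arms.

### 3.3 Proof of Theorem 2

The idea is that an optimal design samples a harmful cell only until its harm is established, while it samples the winner at least until its benefit is established.

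*Upper bound.* If $k^*(\mu)=0$, then $T^{\rm h}=T^*$, and $\Pi_K\ge1$ by letting $a\to0$ in (4). Otherwise assume $k^*(\mu)=1$, and let $n$ attain $T^*(\mu)$. Fix $l\in[M]$, and write $b=\mu_{1,l}>0$ and $a_k=\max(-\mu_{k,l},0)$. We claim that
$$n_{1,l}\,d_0(b)\ge1,\qquad n_{k,l}\,d_0(-a_k)\le1\quad(k\ge2).\tag{5}$$

For the first inequality, replace $\mu_{1,l}$ by $-\varepsilon$. Arm 1 is infeasible in all nearby instances, so the result lies in the closure of $\mathrm{Alt}(\mu)$. Hence $n_{1,l}\,d(b,-\varepsilon)\ge1$. Let $\varepsilon\to0$.

For the second, suppose that $n_{k,l}d_0(-a_k)>1$, and lower $n_{k,l}$ to $1/d_0(-a_k)$. Take any $\lambda\in\mathrm{Alt}(\mu)$.

- If $\lambda_{k,l}\ge0$, then cell $(k,l)$ alone still contributes at least $1$ to the sum defining $F_\mu$.
- If $\lambda_{k,l}<0$, replace it by $\mu_{k,l}<0$. Arm $k$ remains infeasible, so the new instance is also in $\mathrm{Alt}(\mu)$. Since $n$ was informative, the other cells contribute at least $1$.

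The smaller allocation is therefore informative, which contradicts optimality. This proves (5).

Now raise $n_{1,l}$ to $\max\{n_{1,l},\sum_{k\ge2}n_{k,l}a_k/b\}$. This balances column $l$ and keeps the allocation informative. If the entry changes, the new column total is
$$\sum_{k\ge2}n_{k,l}\Big(1+\frac{a_k}b\Big)\le\Pi_K\sum_{k\ge2}n_{k,l}\Big(1+\frac{d_0(-a_k)}{(K-1)d_0(b)}\Big)\le\Pi_K\Big(\sum_{k\ge2}n_{k,l}+\frac1{d_0(b)}\Big)\le\Pi_K\sum_{k\ge1}n_{k,l}.$$
The first step uses (4), or $\Pi_K\ge1$ when $a_k=0$. The other two use (5). Doing this for every $l\in[M]$ gives the upper bound.

*Sharpness.* By (3), the ratio $T^{\rm h}/T^*$ in Example 1 is at least the expression in (4).

*Part (a).* Put $z=1+a/b$. Then $d_0(-a)/d_0(b)=(z-1)^2$, and
$$K-1+(z-1)^2=2(\sqrt K-1)z+(z-\sqrt K)^2.$$
So the supremum in (4) is attained at $z=\sqrt K$ and equals $(1+\sqrt K)/2$.

For general $L\ge2$, $M$ and $q$, give arm 1 the means $(b,H,\dots,H)$ and the other arms $(-a,2H,\dots,2H)$. For large $H$, conditions (2) remain necessary. They are sufficient together with $n_{1,l}\ge2/H^2$ for $2\le l\le M$. Letting $H\to\infty$ recovers (3).

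*Part (b).* Take $a=(\sqrt K-1)b$ and let $b\to0$, using $d_0(x)\sim x^2/(2\operatorname{Var}P_0)$.

*Part (c).* Let $g(s)=d_0(b-sb)$, so that $g(0)=d_0(b)$, $g(z)=d_0(-a)$ and $g(1)=g'(1)=0$. The mean of $Y$ corresponding to $s$ is $p=\theta-b+sb$, where $\theta-b>0$. We have $g''(s)=b^2/p$ for Poisson outcomes and $g''(s)=b^2/(p(1-p))$ for Bernoulli outcomes. In both cases $sg''(s)$ is increasing. With $h(z)=z\ln z-z+1$, it follows that
$$g(z)=\int_1^z(z-s)g''(s)\,ds\ge g''(1)h(z),\qquad g(0)=\int_0^1sg''(s)\,ds\le g''(1).$$
The tangent to the convex function $h$ at $K$ now gives
$$d_0(-a)/d_0(b)\ge h(z)\ge z\ln K-(K-1).$$
Substituting in (4) yields $\Pi_K\le(K-1)/\ln K$.

For the converse, let the adverse means be $\varepsilon\theta$ and $K\theta$, so that $b=(1-\varepsilon)\theta$ and $a=(K-1)\theta$. Then $d_0(-a)/d_0(b)=h(K)/h(\varepsilon)$ for Poisson outcomes. The same holds for Bernoulli outcomes in the limit $\theta\to0$. As $\varepsilon\to0$, the expression in (4) tends to $(K-1)/\ln K$.

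For exponential outcomes, $d_0(b)=-b/\theta-\ln(1-b/\theta)\to\infty$ as $b\uparrow\theta$. Hence $\Pi_K\ge1+a/\theta$ for every $a>0$. ∎

## 4. Algorithm Design and Complexity Analysis

The proof above repairs a design after it has been chosen. That is optimal in the worst case, but it can be wasteful on a given instance (Section 5.1). We now give an algorithm that attains $T^{\rm h}(\mu)$ on every instance.

### 4.1 The sampling rule

**Stage 1** builds a reserve. For each $l\in[M]$, take $m_\delta=\lceil\sqrt\ell\rceil$ samples from subpopulation $l$. Each time, use the arm whose *cumulative* reward on $l$ is largest. All totals start at zero, and ties are broken by index. Let $R_l$ be the resulting balance.

**Stage 2** gathers evidence. In this stage, the time $t$, the counts $N(t)$, the empirical means $\hat\mu(t)$ and the balances $\tilde B_l(t)$ refer only to Stage 2 samples. Call $t$ *regular* if every cell has been sampled and $\hat\mu(t)\in\mathcal S$. We use three probability vectors on the cells.

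- The vector $v$ is uniform.
- At regular $t$, the vector $w_t$ is the least-norm maximizer of $F_{\hat\mu(t)}$ among probability vectors balanced for $\hat\mu(t)$. This is the concave program of Wu, Zheng and Zhu (2023) with at most $M$ extra linear constraints.
- At regular $t$ with $k^*(\hat\mu(t))\neq0$, the vector $u_t$ is uniform on the cells $(k^*(\hat\mu(t)),l)$, $l\in[M]$.

In all other cases, $w_t$ and $u_t$ default to $v$. The cell of round $t+1$ is drawn from
$$p_t=(1-\gamma_t-\gamma_t^2)\,w_t+\gamma_tu_t+\gamma_t^2v,\qquad\gamma_t=\tfrac12(t+1)^{-1/8}.$$
The term $\gamma_tu_t$ is a safety margin. It eventually outweighs both the estimation error and the harm from forced exploration.

### 4.2 The stopping rule and the threshold

Define
$$Z(t)=F_{\hat\mu(t)}(N(t)),\qquad\beta(t,\delta)=(1+1/t)\big(\ell+(2J+1)\ln(3t)\big).$$
Stop at the first regular $t$ at which both of the following hold, and recommend $k^*(\hat\mu(t))$:

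1. $Z(t)>\beta(t,\delta)$.
2. Either $k^*(\hat\mu(t))=0$, or $R_l+\tilde B_l(t)\ge0$ for all $l\in[M]$.

The stopping time $\tau_\delta$ and the balances $B_l$ count both stages.

### 4.3 The convergence result

**Theorem 3.** *The algorithm is $\delta$-PAC and harmless, and for every $\mu\in\mathcal S$,*
$$\lim_{\delta\to0}\frac{\mathbb E_\mu[\tau_\delta]}{\ln(1/\delta)}=T^{\rm h}(\mu).$$
*If $k^*(\mu)\ne0$, then also $\mathbb E_\mu[B_l(\tau_\delta)]>0$ for all $l\in[M]$ and all sufficiently small $\delta$.*

We use two lemmas. Throughout, $\|\cdot\|$ is the maximum norm. The constants $c,C>0$ may change from line to line. They depend on the instance, but not on $t$ or $\delta$.

**Lemma 1.** *For $\nu$ near $\mu\in\mathcal S$ and every allocation $n$, we have $|F_\nu(n)-F_\mu(n)|\le C\|\nu-\mu\|\,|n|$.*

*Proof.* In an exponential family,
$$d(x',y)-d(x,y)=d(x',x)+(x'-x)(\eta_x-\eta_y).$$
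As a function of $\eta_y$, the divergence $d(x,y)$ is strictly convex with minimum zero at $\eta_x$. So $|\eta_x-\eta_y|\le C(1+d(x,y))$. For $x'$ near $x$, it follows that
$$|d(x',y)-d(x,y)|\le C|x'-x|\,(1+d(x,y))\quad\text{for all }y.$$
Sum over the cells and take the infimum over $\mathrm{Alt}(\nu)=\mathrm{Alt}(\mu)$. The claim follows because $F_\mu(n)\le C|n|$. ∎

**Lemma 2.** *Run Stage 2 forever on $\mu\in\mathcal S$. There is a random time $\rho$, with all moments finite and not depending on $\delta$, such that every $t\ge\rho$ is regular and satisfies*
$$k^*(\hat\mu(t))=k^*(\mu),\qquad Z(t)\ge t/T^{\rm h}(\mu)-Ct^{11/12}.$$
*If $k^*(\mu)\ne0$, then for $t\ge\rho$ the vector $p_t$ is balanced for $\mu$, and $\tilde B_l(t)\ge ct^{7/8}$ for all $l\in[M]$.*

In particular, if a feasible arm exists, every protected participant after time $\rho$ receives a lottery over arms with nonnegative true mean.

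*Proof.* Let $Q(t)=\sum_{s<t}p_s$. Each entry of $Q(t)$ is at least $t^{3/4}/(4J)$. Consider the inequalities
$$\|N(t)-Q(t)\|\le t^{2/3},\qquad\|\hat\mu(t)-\mu\|\le t^{-1/4}.\tag{6}$$
By Azuma's inequality, the first fails with probability at most $2Je^{-t^{1/3}/2}$. When it holds and $t$ is large, every count is at least $t^{3/4}/(8J)$. By Chernoff's bound and a union bound over counts, the probability that the first holds and the second fails is at most $2Jte^{-ct^{1/4}}$. So (6) holds for all $t\ge\rho_0$, where $\rho_0$ has all moments finite. We enlarge $\rho_0$ by a deterministic constant whenever needed. In particular, every $t\ge\rho_0$ is regular and has the correct answer.

*Balance.* Suppose that $k^*(\mu)=1$. For $s\ge\rho_0$, the vector $w_s$ is balanced for $\hat\mu(s)$, so
$$\sum_k(p_s)_{k,l}\,\mu_{k,l}\ge-s^{-1/4}+\gamma_s\mu_{1,l}/M-\gamma_s^2\|\mu\|\ge cs^{-1/8}.$$
Summing over $s$ and using (6), we obtain
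$$\tilde B_l(t)=\sum_kN_{k,l}(t)\hat\mu_{k,l}(t)\ge ct^{7/8}-Ct^{3/4}-C\rho_0.\tag{7}$$

*Information.* Let $w$ be a probability vector, balanced for $\mu$, with $F_\mu(w)=1/T^{\rm h}$. For $s\ge\rho_0$ and $\kappa=Cs^{-1/4}$ with $C$ large enough, the vector $(1-\kappa)w+\kappa u_s$ is balanced for $\hat\mu(s)$. Thus $F_{\hat\mu(s)}(w_s)\ge(1-\kappa)F_{\hat\mu(s)}(w)$. Applying Lemma 1 to both sides gives $F_\mu(w_s)\ge1/T^{\rm h}-Cs^{-1/4}$. By superadditivity,
$$F_\mu(Q(t))\ge\sum_{\rho_0\le s<t}(1-2\gamma_s)F_\mu(w_s)\ge t/T^{\rm h}-Ct^{7/8}-C\rho_0.$$
By (6), $N(t)\ge(1-4Jt^{-1/12})Q(t)$ entrywise. One more application of Lemma 1 gives
$$Z(t)\ge t/T^{\rm h}-Ct^{11/12}-C\rho_0.\tag{8}$$
Taking $\rho=\rho_0^2+C$ absorbs the terms involving $\rho_0$ in (7) and (8). ∎

*Proof of Theorem 3.* A wrong recommendation at time $t$ implies $\mu\in\mathrm{Alt}(\hat\mu(t))$, and hence
$$\sum_{k,l}N_{k,l}(t)\,d(\hat\mu_{k,l}(t),\mu_{k,l})>\beta(t,\delta).$$
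Fix positive integer counts $m_{k,l}$ with total $t$. Let $\bar X_{k,l}$ be the mean of the first $m_{k,l}$ rewards of cell $(k,l)$. Put $W_{k,l}=m_{k,l}\,d(\bar X_{k,l},\mu_{k,l})$, or $W_{k,l}=0$ if $\bar X_{k,l}\notin\mathcal I$. These variables are independent, and Chernoff's bound gives $\mathbb P(W_{k,l}>y)\le2e^{-y}$. Therefore
$$\mathbb E\exp\Big(\frac t{t+1}W_{k,l}\Big)\le1+2t\le3t.$$
There are at most $t^{J-1}$ choices of counts. By Markov's inequality, the error probability is at most
$$\sum_{t\ge1}t^{J-1}(3t)^Je^{-t\beta(t,\delta)/(t+1)}=\delta\,3^{-J-1}\sum_{t\ge1}t^{-2}\le\delta.$$

There is a deterministic $t_\delta=(1+o(1))T^{\rm h}\ell$ such that $t/T^{\rm h}-Ct^{11/12}>\beta(t,\delta)$ for all $t\ge t_\delta$. Lemma 2 then gives
$$\tau_\delta\le Mm_\delta+t_\delta+\rho+C\sum_{l\in[M]}|R_l|^{8/7}+1.$$
So the algorithm stops almost surely and is $\delta$-PAC. The second stopping condition makes it harmless. By Minkowski's inequality, $\mathbb E|R_l|^{8/7}\le Cm_\delta^{8/7}=o(\ell)$. This proves the upper bound on $\mathbb E[\tau_\delta]$, and Theorem 1(a) supplies the lower bound.

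Finally, let $k^*(\mu)\ne0$ and $\tilde D_l=\sup_{t\ge0}(-\tilde B_l(t))$. By Lemma 2, $\tilde D_l$ is at most the sum of the absolute Stage 2 rewards up to time $\rho$. By Cauchy–Schwarz,
$$\mathbb E\tilde D_l\le C\sum_{t\ge1}\mathbb P(\rho\ge t)^{1/2}<\infty.\tag{9}$$
By Theorem 1(a), with probability tending to one, Stage 2 lasts at least $T^{\rm h}\ell/2\ge\rho$ rounds. Hence, for small $\delta$,
$$\mathbb E[B_l(\tau_\delta)]\ge c\ell^{7/8}-\mathbb E\tilde D_l-Cm_\delta>0.\qquad∎$$

### 4.4 The peak deficit

Without a known safe arm, a balance can become negative before it recovers. Define the *peak deficit* $D_l=\max_{0\le t\le\tau_\delta}(-B_l(t))$, and write $x^\pm=\max(\pm x,0)$.

**Theorem 4.** *Let the rewards be Gaussian, and let $l\in[M]$.*

*(a) If $\mu\in\mathcal S$ has a feasible arm, then our algorithm satisfies $\sup_\delta\mathbb E_\mu[D_l]<\infty$ and*
$$\limsup_{\delta\to0}\mathbb E_\mu[D_l]\le\frac K{2\sum_k\mu_{k,l}^+}+\sum_k(\mu_{k,l}^-+1).$$

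*(b) For $j\in[K]$ and $b>0$, let $\mu^{(j)}$ have entry $b$ in cell $(j,l)$, entry $-b$ in the rest of column $l$, and entry $1$ in all other columns. Every $\delta$-PAC algorithm satisfies*
$$\max_j\mathbb E_{\mu^{(j)}}[D_l]\ge\frac K{2b}(1-2\delta-\delta\ell)-b-1.$$

On these instances the bound in (a) is at most $K/(2b)+K(b+1)$. So the leading term $K/(2b)$ is optimal as $\delta\to0$ and then $b\to0$.

*Proof.* A standard normal variable $\xi$ satisfies $\mathbb E[\xi-y\mid\xi>y]\le y^-+1$. Consider a walk with $\mathcal N(x,1)$ steps that starts at or above a fixed level. Conditioning on the position before the crossing step shows that its expected overshoot at the first passage below that level is at most $x^-+1$. We count the overshoot as zero if there is no passage.

(a) Run Stage 1 forever on subpopulation $l$, using reward sequences separate from those of Stage 2. Let $S_k(m)$ be the sum of the first $m$ rewards of arm $k$. Put $G_k=-\inf_{m\ge0}S_k(m)$ and $G=\min_kG_k$. The martingales $\exp(-2\mu_{k,l}^+S_k(m))$ and independence give
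$$\mathbb P(G>x)\le\exp\Big(-2x\sum_k\mu_{k,l}^+\Big).$$

Some arm always has a total of at least $-G$. So an arm whose total falls strictly below $-G$ is never used again. If this happens to arm $k$, then $G=\min_{j\ne k}G_j$. Let $O_k$ be the overshoot of $S_k$ below the level $-\min_{j\ne k}G_j$, which is independent of $S_k$. The Stage 1 deficit never exceeds $D'=KG+\sum_kO_k$, and $\mathbb ED'$ is at most the stated bound.

A walk with nonpositive drift almost surely falls below $-G$. So only arms with positive drift are used infinitely often, and $R_l\to\infty$ almost surely as $\delta\to0$. Finally,
$$D_l\le D'+(\tilde D_l-R_l)^+,\qquad(\tilde D_l-R_l)^+\le\tilde D_l+D'.$$
Both claims follow from (9) and dominated convergence.

(b) Let $\mu^{(0)}$ be the same instance with all of column $l$ equal to $-b$. It has no feasible arm. Write $\mathbb P_j$ for the law under $\mu^{(j)}$, and $Y_j(t)$ for the total reward of cell $(j,l)$. The likelihood ratio of $\mathbb P_j$ to $\mathbb P_0$ is $e^{2bY_j(t)}$, and $\sum_jY_j=B_l$.

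Fix $x\ge0$. Let $\sigma$ be the minimum of $\tau_\delta$ and the first time at which $B_l<-x$. The event $E=\{D_l>x\}\cup\{\hat k=0\}$ is determined by time $\sigma$, and $\mathbb P_0(E)\ge1-\delta$. The overshoot $O=(-x-B_l(\sigma))^+$ satisfies $\mathbb E_0O\le b+1$. By convexity of the exponential and $e^{-y}\ge1-y$,
$$\delta+\frac1K\sum_j\mathbb P_j(D_l>x)\ge\frac1K\sum_j\mathbb P_j(E)\ge\mathbb E_0\big[e^{2bB_l(\sigma)/K};E\big]\ge e^{-2bx/K}\Big(1-\delta-\frac{2b(b+1)}K\Big).$$
Integrating over $0\le x\le K\ell/(2b)$ gives the result. ∎

## 5. Numerical Examples

The following values are calculated from the allocation programs. No simulation is involved.

### 5.1 The first example

Take Gaussian rewards, $K=9$, $L=3$, $M=2$ and equal weights. Arm 1 has means $(0.1,10,0)$, and the other arms have means $(-0.2,-0.19,20)$. Arguing as in Example 1, an allocation is informative exactly when
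$$n_{1,1}\ge200,\qquad n_{1,2}\ge0.02,\qquad0.04\,n_{k,1}+0.0361\,n_{k,2}\ge2\quad(k\ge2).$$
The table compares three designs. All entries are per unit of $\ln(1/\delta)$.

| Design | Samples | Balance 1 | Balance 2 |
|---|---|---|---|
| Optimal BAICS design | 600.0 | −60 | 0.2 |
| The same design, repaired afterwards | 1200.0 | 0 | 0.2 |
| Unfair arms tested on subpopulation 2, then repaid | 651.6 | 20 | 0 |

Repairing the BAICS design costs almost the full factor $\Pi_9=2$. Moving the tests to the subpopulation that is easier to compensate costs less than 9%.

### 5.2 The second example

The next table shows how the worst-case price depends on the type of outcome.

| $K$ | 2 | 4 | 9 | 25 | 100 |
|---|---|---|---|---|---|
| Gaussian rewards | 1.21 | 1.50 | 2.00 | 3.00 | 5.50 |
| Poisson or rare binary adverse events | 1.44 | 2.16 | 3.64 | 7.46 | 21.50 |

With many arms, a Gaussian approximation substantially understates the worst-case price for rare adverse events.

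## 6. Conclusion

The fairness requirement of BAICS can be extended to the participants of the experiment at a worst-case price of exactly $\Pi_K$. For Gaussian rewards this is $(1+\sqrt K)/2$. One algorithm attains the instance-optimal asymptotic sample complexity and, in the Gaussian case, the optimal worst-case leading term of the peak deficit. Our guarantees concern the rewards actually received and, for small $\delta$, their expectations. Certifying at level $\delta$ that the unobserved sums $\sum_kN_{k,l}\mu_{k,l}$ are nonnegative is a different requirement, whose exact price we leave open.
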